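# A short proof of global convergence for a derivative-free trust-region algorithm with convex constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Derivative-free optimization; Convex constraints; Trust region; Potential function

**Abstract.** We give a short proof of the global convergence theorem of Conejo, Karas, Pedroso, Ribeiro and Sachine for derivative-free trust-region minimization over a closed convex set. The hypotheses are theirs: the objective function is bounded below and has a Lipschitz gradient, the model Hessians are bounded, the model gradients are accurate to the order of the radius, and the steps achieve a Cauchy-type decrease. The proof follows one quantity, the stationarity measure plus a multiple of the radius, from each iteration to the next. It shows that the stationarity measure tends to zero along the whole sequence. This includes the case where steps are accepted on simple decrease, for which the original theorem gives only a subsequence.

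## 1. Introduction

This note concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

with $\Omega\subset\mathbb R^n$ nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ a differentiable function whose gradient cannot be evaluated. Conejo, Karas, Pedroso, Ribeiro and Sachine [3] introduced a trust-region algorithm for (1) that accepts a step when the ratio of actual to predicted reduction exceeds a threshold $\eta\ge 0$. Under the hypotheses recalled in Section 3, their main result [3, Theorem 3.5] states that the stationarity measure has lower limit zero if $\eta=0$, and limit zero if $\eta>0$.

The proof in [3] has four stages. It shows that small radii lead to successful iterations, that the radii tend to zero, that the stationarity measure of the model has lower limit zero, and finally that this measure cannot cross between two positive levels infinitely often. The last stage is the longest. It adds up the step lengths over each crossing, as in the classical theory; see Conn, Gould and Toint [4, Theorem 6.4.6], and Nocedal and Wright [7, Theorem 4.6] for a variant. Later extensions keep this plan. Hough and Roberts [6] use it for models that may occasionally be inaccurate, and Schwertner and Sobral [10] use it for low order-value problems. For unconstrained methods with derivatives, Rieussec and Bastin [9, Theorem 2.4] also pass from the lower limit to the limit by the classical argument, with $\eta>0$.

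We keep the Taylor estimate behind the first stage and replace the other three stages by a monotonicity argument. Let $u_k$ be the stationarity measure plus a suitable multiple of the radius. When the radius is reduced, $u_k$ decreases by at least $\min\{\theta u_k,1\}$, for a fixed $\theta>0$. At all other sufficiently late iterations, any increase of $u_k^2$ is bounded by a fixed multiple of the decrease of $f$. Hence $(u_k)$ converges. Since the radius is reduced infinitely often, the limit is zero. The argument does not distinguish between $\eta=0$ and $\eta>0$, and gives the full limit in both cases.

Several ingredients have precedents. Potentials combining the objective value and the squared radius are used by Chen, Menickelly and Scheinberg [2], and a potential involving the squared gradient norm is used by Paquette and Scheinberg [8] for line searches. A Lyapunov framework allowing $\eta=0$ is developed in [9]. Controlling the increments of the squared gradient norm in order to obtain a full limit is a known device for stochastic gradient methods [1, Section 4]. For unconstrained derivative-free methods, convergence of the whole sequence of gradients under simple decrease is due to Conn, Scheinberg and Vicente [5]. Our contribution is the choice of $u_k$ and the short proof that results from it.

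Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $P_\Omega$ for the orthogonal projection onto $\Omega$.

## 2. The algorithm

The material of this section is taken from [3]. Iteration $k$ starts with a point $x^k\in\Omega$, a radius $\Delta_k>0$ and a model

$$Q_k(d)=f(x^k)+(g^k)^Td+\tfrac12 d^TG_kd,$$

with $g^k\in\mathbb R^n$ and $G_k$ symmetric. Stationarity for the model and for problem (1) is measured, respectively, by

$$\pi_k=\|P_\Omega(x^k-g^k)-x^k\|\quad\text{and}\quad \sigma_k=\|P_\Omega(x^k-\nabla f(x^k))-x^k\|.$$

A point $x\in\Omega$ is *stationary* if $P_\Omega(x-\nabla f(x))=x$.

A trial step $d^k$ is required to satisfy

$$x^k+d^k\in\Omega,\qquad \|d^k\|\le\Delta_k, \tag{2}$$

and, for a fixed $c_1>0$, the Cauchy-type condition

$$Q_k(0)-Q_k(d^k)\ge c_1\pi_k\min\left\{\frac{\pi_k}{1+\|G_k\|},\Delta_k,1\right\}. \tag{3}$$

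Its quality is measured by

$$\gamma_k=\frac{f(x^k)-f(x^k+d^k)}{Q_k(0)-Q_k(d^k)}. \tag{4}$$

**Algorithm 1** ([3]).

*Data:* $x^0\in\Omega$, $\alpha>0$, $\Delta_0>0$, $0<\tau_1<1\le\tau_2$, $0\le\eta<\eta_1<1$, $\eta_2\ge\eta_1$.

For $k=0,1,2,\dots$, build $Q_k$ and proceed as follows.

- If $\Delta_k>\alpha\pi_k$, set $x^{k+1}=x^k$ and $\Delta_{k+1}=\tau_1\Delta_k$.
- Otherwise, compute $d^k$ satisfying (2) and (3), and set

$$x^{k+1}=\begin{cases}x^k+d^k&\text{if }\gamma_k>\eta,\\ x^k&\text{otherwise,}\end{cases}\qquad
\Delta_{k+1}=\begin{cases}\tau_1\Delta_k&\text{if }\gamma_k<\eta_1,\\ \tau_2\Delta_k&\text{if }\gamma_k>\eta_2\text{ and }\|d^k\|=\Delta_k,\\ \Delta_k&\text{otherwise.}\end{cases}$$

A step is computed only when $\pi_k\ge\Delta_k/\alpha>0$, so the denominator in (4) is positive. Since $\eta\ge0$, every iteration satisfies $f(x^{k+1})\le f(x^k)$. Moreover, $x^{k+1}\in\Omega$ and $\|x^{k+1}-x^k\|\le\Delta_k$.

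## 3. Convergence

We consider an infinite sequence generated by Algorithm 1, under the hypotheses of [3].

**H1.** The function $f$ is differentiable and, for some $L>0$, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

**H2.** $\inf_{x\in\Omega}f(x)>-\infty$.

**H3.** For some $\beta\ge1$, $1+\|G_k\|\le\beta$ for all $k$.

**H4.** For some $c_2>0$, $\|g^k-\nabla f(x^k)\|\le c_2\Delta_k$ for all $k$.

We divide the iterations according to whether the radius is reduced. Let

$$\mathcal R=\{k\in\mathbb N\mid \Delta_{k+1}=\tau_1\Delta_k\}.$$

Thus $k\notin\mathcal R$ exactly when $\Delta_k\le\alpha\pi_k$ and $\gamma_k\ge\eta_1$. In that case the step is accepted and $\Delta_k\le\Delta_{k+1}\le\tau_2\Delta_k$.

Because $P_\Omega$ is nonexpansive, all $x,y,g,h\in\mathbb R^n$ satisfy

$$\big|\,\|P_\Omega(x-g)-x\|-\|P_\Omega(y-h)-y\|\,\big|\le 2\|x-y\|+\|g-h\|.$$

With H4 and H1, respectively, this gives

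$$|\sigma_k-\pi_k|\le c_2\Delta_k\quad\text{and}\quad \sigma_{k+1}\le\sigma_k+(L+2)\Delta_k. \tag{5}$$

The quantity we shall follow is

$$u_k=\sigma_k+\mu\Delta_k,\qquad\text{where }\mu=\frac{L+3}{1-\tau_1}.$$

Setting $b=1+\alpha(c_2+\mu)$, we obtain from (5)

$$u_k\le\pi_k+(c_2+\mu)\Delta_k\le b\max\{\pi_k,\Delta_k/\alpha\}. \tag{6}$$

Whenever a step is computed, we have $\pi_k\ge\Delta_k/\alpha$, and hence $\pi_k\ge u_k/b$. Inserting these two bounds into (3) and using H3, we get

$$Q_k(0)-Q_k(d^k)\ge c\,u_k\min\{\Delta_k,1\},\qquad\text{where }c=\frac{c_1}{b\max\{1,\alpha\beta\}}. \tag{7}$$

The weight $\mu$ is chosen so that a reduction of the radius outweighs any increase of $\sigma_k$, whether or not the iterate moves. The first lemma makes this precise.

**Lemma 3.1.** *Under H1, H3 and H4, there is $\theta>0$ such that*

$$u_k-u_{k+1}\ \ge\ \Delta_k\ \ge\ \min\{\theta u_k,1\}\qquad\text{for all }k\in\mathcal R. \tag{8}$$

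**Proof.** Let $k\in\mathcal R$. By (5) and the choice of $\mu$,

$$u_{k+1}\le\sigma_k+(L+2)\Delta_k+\tau_1\mu\Delta_k=u_k-\Delta_k.$$

For the second inequality we may assume $\Delta_k\le1$. If $\Delta_k>\alpha\pi_k$, then (6) gives $\Delta_k\ge\alpha u_k/b$. Otherwise a step is computed and $\gamma_k<\eta_1$. By (7), (4) and the mean value theorem, there is a point $z$ on the segment $[x^k,x^k+d^k]\subset\Omega$ such that

$$\begin{aligned}
(1-\eta_1)\,c\,u_k\Delta_k&\le(1-\gamma_k)\big(Q_k(0)-Q_k(d^k)\big)=f(x^k+d^k)-Q_k(d^k)\\
&=(\nabla f(z)-g^k)^Td^k-\tfrac12(d^k)^TG_kd^k\le(L+c_2+\beta)\Delta_k^2,
\end{aligned}$$

where the last inequality uses H1, H4 and H3. Therefore (8) holds with

$$\theta=\min\left\{\frac{\alpha}{b},\ \frac{(1-\eta_1)c}{L+c_2+\beta}\right\}.\qquad\square$$

At the remaining iterations $u_k$ may grow, but the decrease of $f$ limits this growth.

**Lemma 3.2.** *Under H1 to H4, the set $\mathcal R$ is infinite and the sequence $(u_k)$ converges.*

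**Proof.** The sequence $(f(x^k))$ is nonincreasing, so it converges by H2. For $k\notin\mathcal R$, (7) gives

$$f(x^k)-f(x^{k+1})\ge\eta_1c\,u_k\min\{\Delta_k,1\}. \tag{9}$$

The left-hand side tends to zero and $u_k\ge\mu\Delta_k$. Consequently,

$$\text{for each }\delta>0,\text{ only finitely many }k\notin\mathcal R\text{ satisfy }\Delta_k\ge\delta. \tag{10}$$

In particular $\mathcal R$ is infinite, since otherwise the radii would eventually be nondecreasing, contrary to (10).

Now let $k\notin\mathcal R$ be large, so that $\Delta_k<1$ by (10). From (5) and $L+2\le\mu$ we have $u_{k+1}\le u_k+\tau_2\mu\Delta_k$. Squaring, and using $\mu\Delta_k\le u_k$, $\tau_2\ge1$ and (9), we obtain

$$u_{k+1}^2-u_k^2\le3\tau_2^2\mu\,u_k\Delta_k\le M\big(f(x^k)-f(x^{k+1})\big),\qquad\text{where }M=\frac{3\tau_2^2\mu}{\eta_1c}.$$

For $k\in\mathcal R$, Lemma 3.1 gives $u_{k+1}\le u_k$. Thus the sequence $\big(u_k^2+Mf(x^k)\big)$ is eventually nonincreasing. It is bounded below, so it converges. Since $(f(x^k))$ converges and $u_k\ge 0$, the sequence $(u_k)$ converges too. $\square$

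The theorem follows by passing to the limit in (8). It contains both parts of [3, Theorem 3.5].

**Theorem 3.3.** *Under H1 to H4, for every $\eta\in[0,\eta_1)$, the iterates of Algorithm 1 satisfy*

$$\lim_{k\to\infty}\|P_\Omega(x^k-\nabla f(x^k))-x^k\|=0.$$

*Moreover, $\Delta_k\to0$, $\pi_k\to0$, and every accumulation point of $(x^k)$ is stationary.*

**Proof.** By Lemma 3.2, $(u_k)$ has a limit $u\ge0$, and we may let $k\to\infty$ within $\mathcal R$ in (8). This gives $0\ge\min\{\theta u,1\}$, so $u=0$. Hence $\sigma_k\to0$ and $\Delta_k\to0$, and then $\pi_k\to0$ by (5). The last assertion holds because $\Omega$ is closed and $x\mapsto P_\Omega(x-\nabla f(x))-x$ is continuous on $\Omega$. $\square$

For classical trust-region methods with $\eta=0$, the full limit can fail, as Yuan [11] showed by an example. Algorithm 1 differs from those methods in computing a step only when $\Delta_k\le\alpha\pi_k$. This test is what yields (7).

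It is remarked in [3] that the lower limit remains zero if $x^{k+1}$ may be replaced by any feasible point with a smaller objective value. Our estimates cover this variant as well, because neither (10) nor the second inequality in (8) uses a bound on $\|x^{k+1}-x^k\|$. Indeed, suppose that $u_k\ge\varepsilon>0$ for all large $k$. Then the radius is eventually reduced only from values at least $\min\{\theta\varepsilon,1\}$, so it stays bounded away from zero. By (10), all large $k$ belong to $\mathcal R$, which forces $\Delta_k\to0$, a contradiction. Hence $\liminf_k u_k=0$, and so $\liminf_k\sigma_k=0$.

## 4. Conclusions

Under the original hypotheses, the convergence theorem of [3] follows from two properties of $u_k=\sigma_k+\mu\Delta_k$. It drops by at least $\min\{\theta u_k,1\}$ at each of the infinitely many reductions of the radius, and $u_k^2+Mf(x^k)$ is eventually nonincreasing. The proof needs no preliminary subsequence result and no estimate of the distance between nonconsecutive iterates. The convergence of the whole sequence of radii to zero is obtained as a consequence, and the full limit holds without the restriction $\eta>0$. The argument uses H4 at every iteration, so it does not cover algorithms that allow inaccurate models, such as that of [6].
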